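# APPROXIMATING MINIMAL NORM SOLUTIONS OF GAUSSIAN LINEAR SYSTEMS, IN ANY NORM, WITH POLYLOGARITHMICALLY MANY LEAST DISTANCE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Ax=b$ be a system of $m$ equations in $n>m$ unknowns with a standard Gaussian matrix, and let $\mathbb R^n$ carry an arbitrary norm. We give an algorithm which, with probability at least $1-\delta$ and for all $b$ at once, finds a solution whose norm is at most $1+\varepsilon$ times the minimum. It solves $O(\delta^{-C}\varepsilon^{-2}\log^3 n)$ weighted least distance problems and takes at most as many Euclidean proximal steps for the squared norm. The constants are absolute. The weights depend on the norm but not on the entries of $A$ or $b$, and their computation is not counted. Nothing is assumed about the smoothness of the norm, its position relative to the Euclidean norm, or the ratio $m/n$. The constraint $x\ge0$ can be included, up to a relative tolerance $\varepsilon$, with a larger power of $1/\varepsilon$. With unweighted projections onto the solution set, some norms require order $n$ steps.

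**Key words.** Linear equations, Least norms, Least distance problems, Random matrices, Iteration complexity.

## 1. Introduction

Let $A$ be a real $m\times n$ matrix, $1\le m<n$, and let $\|\cdot\|$ be a norm on $\mathbb R^n$. We study the problems

$$\min\{\|x\| \mid Ax=b\}, \tag{P$_0$}$$

$$\min\{\|x\| \mid Ax=b,\ x\ge0\}. \tag{P}$$

Bahi and Ross [2], following Nikolopoulos and Sreedharan [14], solve (P) by a sequence of Euclidean least distance problems over the feasible set. They prove convergence for smooth, strictly convex norms and report success on large random systems. They give no bound on the number of subproblems. We ask how many quadratic problems it takes to minimize a general norm on a random system.

For arbitrary matrices the known counts grow like a power of $n$. Rounding the unit ball by John's ellipsoid leads to about $\sqrt n/\varepsilon$ steps, as in [13]. Reweighting gives about $n^{1/3}$ steps for $\ell^1$ and $\ell^\infty$ at fixed accuracy [5, 6], and a smaller power for $\ell^p$ [1].

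For random matrices much faster methods are known in particular cases. Lyubarskii and Vershynin [11] find solutions of small $\ell^\infty$-norm in logarithmically many steps. Oymak, Recht and Soltanolkotabi [15] prove linear convergence of projected gradients for general regularizers, when there are enough equations to recover a planted solution. Message passing methods have an asymptotic analysis for $m$ proportional to $n$ [3]. For random linear programs at high accuracy, Xiong [21] obtains counts polynomial in $n$.

The main result of this paper, Theorem 4.2, is that for Gaussian $A$ and fixed accuracy **$O(\log^3n)$ subproblems suffice for every norm, every $m$ and every $b$**. Each subproblem minimizes a quadratic function over $\{x\mid Ax=b\}$. Only two Hessians occur, so two factorizations serve for the whole computation. The norm enters through its proximal map and through a preprocessing step, which does not see $A$ or $b$ and whose cost we do not count. For (P) the equations are satisfied exactly and the sign constraints up to a prescribed tolerance (Corollary 5.1). We know of no earlier bound below a power of $n$ that holds for all norms.

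The difficulty lies in the position of the norm. By results of Lewis, Figiel, Tomczak-Jaegermann and Pisier [10, 7, 16], a change of variables makes the mean norm times the mean dual norm over the sphere $O(\log n)$. That change of variables destroys the distribution of $A$, so it is not available here. The obstruction is real: if $n=2m$ and half of the coordinates are cheap, then (P$_0$) amounts to inverting a square Gaussian matrix, and unweighted projections need order $n$ steps (Proposition 5.2).

We show that every norm has just one subspace of this kind that needs attention. Lemma 2.1 finds it without changing variables, and giving it a different weight removes the obstruction. A related splitting, with a subspace of dimension much smaller than $m$, is used in the statistical analysis of minimal norm interpolation [9]. Here its dimension may be arbitrarily close to $m$.

## 2. Main notation and duality

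We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|'$ for the dual of $\|\cdot\|$. For a matrix $G$, the operator norm, Hilbert–Schmidt norm and pseudoinverse are $|G|_{op}$, $|G|_{HS}$ and $G^+$. The letter $C$ denotes absolute constants, and $g$ is a standard Gaussian vector. A Gaussian matrix has independent $N(0,1)$ entries. Throughout, $A$ is Gaussian and $L=\ker A$.

To treat (P$_0$) and (P) together, let $\phi$ be convex and positively homogeneous, with

$$\|x\|\le\phi(x)\le M\|x\|, \tag{2.1}$$

and put $v(b)=\min\{\phi(x)\mid Ax=b\}$. Problem (P$_0$) is the case $M=1$. If $y\in\partial(\phi^2/2)(x)$, then for every $z$

$$\langle y,x\rangle=\phi(x)^2,\qquad \langle y,z\rangle\le\phi(x)\phi(z),\qquad \|y\|'\le M\phi(x). \tag{2.2}$$

At a minimizer $x_*$ there is such a subgradient $y_*$ in $L^\perp$.

For an $n\times n$ matrix $R$ let $\ell(R)=(\mathbb E\|Rg\|^2)^{1/2}$, and define $\ell'$ likewise with the dual norm. Pisier's $K$-convexity estimate [16, Chapters 2 and 3] gives a number $1\le\kappa\le C\log n$ such that

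$$\ell'(S)\le\kappa\max\{\operatorname{tr}(S^TR)\mid \ell(R)\le1\}\quad\text{for all }S. \tag{2.3}$$

We also use the contraction principle: if $\Psi$ is convex and $|Q|_{op}\le1$, then $\mathbb E\Psi(Qg)\le\mathbb E\Psi(g)$.

**Lemma 2.1.** *There is a symmetric matrix $J$ with $0\preceq J\preceq I$, $\operatorname{tr}J=m$ and*

$$\ell(J)\,\ell'(I-J)\le\kappa\operatorname{tr}(J-J^2).$$

*Proof.* For $\lambda>0$ let $J_\lambda$ be the unique minimizer of $|I-R|_{HS}^2+\lambda\ell(R)^2$ over all matrices $R$. It is continuous in $\lambda$. It tends to $I$ as $\lambda\to0$ and to $0$ as $\lambda\to\infty$. Choose $\lambda$ so that $J=J_\lambda$ has trace $m$.

Replacing $R$ by $(RR^T)^{1/2}$ preserves $\ell(R)$ and $|R|_{HS}$ and does not decrease the trace. Hence $J$ is symmetric and $J\succeq0$. Truncating its eigenvalues at $1$ increases neither term, by the contraction principle. Hence $J\preceq I$.

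The optimality condition is $I-J\in\lambda\ell(J)\,\partial\ell(J)$. It gives $\operatorname{tr}(J-J^2)=\lambda\ell(J)^2$, and with (2.3) it gives $\ell'(I-J)\le\kappa\lambda\ell(J)$. $\square$

When $J$ is a multiple of $I$, this is the classical estimate on mean norms.

Split $\mathbb R^n=E\oplus F$ into orthogonal $J$-invariant subspaces with $J\succeq\frac12 I$ on $E$ and $J\preceq\frac12 I$ on $F$. Let $n_E,n_F$ be their dimensions. We write $\Pi_V$ for the orthogonal projection onto $V$, $x^E=\Pi_Ex$, and $A_E$ for the restriction of $A$ to $E$, and similarly for $F$. Put

$$a=\operatorname{tr}(J\Pi_F),\qquad a'=\operatorname{tr}((I-J)\Pi_E),\qquad s=1+a+a'.$$

From $\operatorname{tr}J=m$ we get

$$m-n_E=a-a',\quad n_E\le2m,\quad n_F\le2(n-m),\quad a+a'\le\min(m,n-m). \tag{2.4}$$

Also $\operatorname{tr}(J-J^2)\le s$. After multiplying $\|\cdot\|$ and $\phi$ by a common constant, we may therefore assume

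$$\ell(J)\le\sqrt{\kappa s},\qquad \ell'(I-J)\le\sqrt{\kappa s}. \tag{2.5}$$

For a random variable $X\ge0$ we write $X\lesssim t$ if $\mathbb P(X>C\delta^{-C}t)\le\delta$ for all $0<\delta<1$. Such bounds can be added and multiplied without any independence. By Markov's inequality, $\mathbb E[X\mid\mathcal G]\lesssim t$ implies $X\lesssim t$. The converse holds when $X$ is, given $\mathcal G$, a seminorm of a Gaussian vector, because such a seminorm is at least half its mean with probability at least $1/C$.

For a bounded symmetric set $T$, let $w(T)=\mathbb E\sup_{u\in T}\langle g,u\rangle$ and $\operatorname{rad}T=\sup_{u\in T}|u|$. We need four known facts.

**(G1)** [8, Appendix A]. Let $G$ be a $j\times d$ Gaussian matrix, $j\le d$. Then $|G|_{op}\lesssim\sqrt d$, and

$$\mathbb P\big(\sigma_{\min}(G)\le t(d-j+1)/\sqrt d\big)\le Ct.$$

The variable $|G^+g|$ is distributed as a ratio $\chi_j/\chi_{d-j+1}$ of independent chi variables. Hence $|G^+|_{HS}\lesssim\sqrt{j/(d-j+1)}$, and $\mathbb E|G^+|_{HS}^2=j/(d-j-1)$ if $d\ge j+2$.

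**(G2)** The $j$-th smallest singular value of a $d\times d$ Gaussian matrix is $\lesssim j/\sqrt d$. Indeed, Szarek [18] bounds it by $Cj/\sqrt d$ with probability at least $1-Ce^{-j^2/C}$ when $j\le d/2$. Apply this with $j$ increased by about $C\log(2/\delta)$, and use the operator norm if the new index exceeds $d/2$.

**(G3)** Let $T\subset\mathbb R^d$, and let $V$ be a uniformly random subspace of dimension $j\ge0$. There is $\zeta\lesssim1$ such that

$$\sqrt{j+1}\,|u|\le\zeta\big(\sqrt d\,|\Pi_Vu|+w(T)\big)\quad\text{for all }u\in T.$$

For $j\ge1$ this follows from $\mathbb E\sup_T\big||Gu|-\sqrt j|u|\big|\le Cw(T)$ [19, Theorem 9.1.1], with $V$ the row space of $G$. For $j=0$ it is $\operatorname{rad}T\le Cw(T)$.

**(G4)** For $S,T\subset\mathbb R^d$ and a uniformly random orthogonal matrix $U$,

$$\mathbb E\sup_{u'\in S,\,u\in T}\langle u',Uu\rangle\le Cd^{-1/2}\big(w(T)\operatorname{rad}S+w(S)\operatorname{rad}T\big).$$

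This is Chevet's inequality [19, Theorem 8.7.1], transferred to $U$ by Jensen's inequality and the polar decomposition of a Gaussian matrix.

## 3. Algorithm

Fix $\varepsilon,\delta\in(0,1)$. A number $\Lambda\ge1$ of the form $C\delta^{-C}$ will be chosen in Lemma 3.5. Set

$$\theta=\frac{\sqrt\varepsilon}{100M},\qquad r=\frac{\Lambda^2\kappa s}{\theta^2},\qquad \rho=\frac{\Lambda^3\kappa}{\theta},\qquad N=\Big\lceil\frac{\rho^2}{\theta^2}\Big\rceil,$$

$$\tau=\frac r{\sqrt{m(n-m)}},\qquad \alpha=\frac{\Lambda^2r}{n-m},\qquad \beta=\frac{\Lambda^2r}{m},\qquad D=\Pi_F+\tau\Pi_E.$$

Let $P_c\xi$ be the solution of the least distance problem

$$Ax=c,\qquad |D(x-\xi)|\ (\min).$$

The map $P=P_0$ is a linear projection onto $L$, and $P^T=D^2PD^{-2}$. So applying $P^T$ also costs one least distance problem. Let $\operatorname{prox}(z)$ be the minimizer of $\phi(x)^2+|x-z|^2$.

**Algorithm 3.1** (one cycle, with right-hand side $c$ and starting point $x_0$)

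*Step 0.* Let $\xi_{-1}=\xi_0=x_0$, $\eta_{-1}=\eta_0=0$ and $k=0$.

*Step 1.* With $\xi=2\xi_k-\xi_{k-1}$ and $\eta=2\eta_k-\eta_{k-1}$, compute $d=P^T\eta-\eta^F$ and $e=\xi^F-P_c\xi$.

*Step 2.* Let $z=(\xi_k-d)^F+(\eta_k-e)^E$, $x_{k+1}=\operatorname{prox}(z)$ and $y_{k+1}=z-x_{k+1}$.

*Step 3.* Let $\xi_{k+1}=x_{k+1}^F+(\xi_k-d/\beta)^E$ and $\eta_{k+1}=y_{k+1}^E+(\eta_k-e/\alpha)^F$.

*Step 4.* Replace $k$ by $k+1$. If $k<N$, go to step 1. Otherwise return $\Phi(c,x_0)=(x_1+\dots+x_N)/N$.

The cycle is the reflected step of Malitsky and Tam [12], applied to a partial inverse in the sense of Spingarn [17]. Its step sizes can be far larger than their convergence theory allows.

By John's theorem there is an inner product norm $|\cdot|_\circ$ with $|x|_\circ\le\|x\|\le\sqrt n|x|_\circ$. Let $x_\circ(c)$ minimize $|x|_\circ$ subject to $Ax=c$. Then

$$\phi(x_\circ(c))\le M\sqrt n\,\min\{\|x\|\mid Ax=c\}. \tag{3.1}$$

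**Algorithm 3.2**

*Step 0.* Let $x=x_\circ(b)$ and $j_0=\lceil\log_4(M\sqrt n)\rceil+2$.

*Step 1.* Repeat $j_0$ times: replace $x$ by $\Phi(b,x)$.

*Step 2.* Repeat $j_0$ times: replace $x$ by $x+\Phi(b-Ax,0)$.

*Step 3.* Return $x+x_\circ(b-Ax)$.

Step 2 corrects residuals in the manner of [11]. All constraint sets are known translates of $\{x\mid Ax=b\}$, so the data are used only through least distance problems over that set.

The remaining lemmas of this section justify the step sizes. Lemma 3.3 bounds the dual feasible vectors. It plays the role that the quotient property [20] plays for $\ell^1$. Lemma 3.4 shows that the weighted projection differs from $\Pi_F$ in effectively $r$ dimensions. Lemma 3.5 collects the three inequalities needed for convergence.

**Lemma 3.3.** *Let $\psi$ be any norm, with dual $\psi'$, and let $\ell_\psi=\mathbb E\psi(Jg)$. Then*

$$\sup\Big\{|y^E|+\sqrt{\tfrac s{n-m}}\,|y|\ \Big|\ y\in L^\perp,\ \psi'(y)\le1\Big\}\lesssim\frac{\ell_\psi}{\sqrt s}.$$

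*Proof.* The contraction principle gives $\mathbb E\psi(g^E)\le2\ell_\psi$. Let $k=\lfloor(a+a')/8\rfloor$, so that $k+1\ge s/8$. Append $k$ independent Gaussian rows to $A$, obtaining $\tilde A$ with $\tilde m=m+k<n$ rows. Let $c\in\mathbb R^{\tilde m}$ be an independent standard Gaussian vector.

*(i) A solution for a random right-hand side.* We claim that

$$\tilde v(c):=\min\{\psi(x)\mid\tilde Ax=c\}\lesssim\ell_\psi/\sqrt s. \tag{3.2}$$

Let $k_1=\min(\tilde m,(n_E-k)_+)$ and $k_2=\tilde m-k_1$. Rotate the equations by an orthogonal matrix, depending only on $\tilde A_E\tilde A_E^T$, which diagonalizes that matrix in decreasing order. The system becomes

$$B_1x^E+\Gamma_1x^F=c_1,\qquad B_2x^E+\Gamma x^F=c_2,$$

with $k_1$ and $k_2$ equations. Here $B_2B_1^T=0$, and $\Gamma_1,\Gamma,c_1,c_2$ are standard Gaussian, independent of each other and of $\tilde A_E$. We take

$$x^F=J\Gamma^T(\Gamma J\Gamma^T)^{-1}c_2,\qquad x^E=B_1^+(c_1-\Gamma_1x^F),$$

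with $x^F=0$ if $k_2=0$ and $x^E=0$ if $k_1=0$. Since $B_2x^E=0$, this solves the system.

Suppose $k_2\ge1$. By (2.4),

$$1\le k_2\le a-a'+2k\le\tfrac54a-\tfrac34a'.$$

Thus $s\le3a$, and $d=\lfloor2a\rfloor$ satisfies $d\ge k_2$ and $d-k_2+1\ge3a/4$. On $F$, the matrix $2J$ has eigenvalues in $[0,1]$ and trace at least $d$. It therefore dominates a convex combination of orthogonal projections of rank $d$.

The function $Q\mapsto\lambda_{\min}(\Gamma Q\Gamma^T)^{-1/4}$ is convex and decreasing on positive semidefinite matrices. By (G1), its expectation at each of these projections is at most $Ca^{-1/4}$. Hence the inverse above exists almost surely, and $|(\Gamma J\Gamma^T)^{-1}|_{op}\lesssim1/s$. By contraction,

$$\mathbb E[\psi(x^F)\mid\Gamma]\le|(\Gamma J\Gamma^T)^{-1}|_{op}\ \mathbb E[\psi(J\Gamma^Tc_2)\mid\Gamma].$$

The last factor has mean at most $\sqrt{k_2}\,\ell_\psi$. So $\psi(x^F)\lesssim\ell_\psi/\sqrt s$. The same argument for the Euclidean norm, with $\mathbb E|Jg^F|\le\sqrt a$, gives $|x^F|\lesssim1$.

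Suppose $k_1\ge1$. The singular values of $B_1$ are the $k_1$ largest of $\tilde A_E$. They dominate those of the first $k_1$ rows of $\tilde A_E$. Since $n_E-k_1\ge k$, (G1) gives $|B_1^+|_{HS}\lesssim\sqrt{n_E/s}$.

Given $\tilde A_E$ and $x^F$, the mean of $|x^E|$ is at most $(1+|x^F|)|B_1^+|_{HS}$. So $|x^E|\lesssim\sqrt{n_E/s}$. The law of $x^E$ is invariant under orthogonal maps of $E$, and $\psi$ has mean at most $C\ell_\psi/\sqrt{n_E}$ on the sphere of $E$. Therefore $\psi(x^E)\lesssim\ell_\psi/\sqrt s$, and (3.2) follows.

*(ii) The bound on $|y|$.* The set $\tilde W=\{u\mid\psi'(\tilde A^Tu)\le1\}$ has support function $\tilde v$, so $w(\tilde W)\lesssim\ell_\psi/\sqrt s$. Its law is rotation invariant, and

$$W=\{u\in\mathbb R^m\mid\psi'(A^Tu)\le1\}$$

is a section of it of codimension $k$. By (G3),

$$\operatorname{rad}W\lesssim\ell_\psi/s. \tag{3.3}$$

The set $\tilde A^T\tilde W$ is the unit ball of $\psi'$ in the row space of $\tilde A$. Its support function at $\tilde A^+c$ equals $\tilde v(c)$. Given the row space, $\tilde A^+c$ has a uniform direction in it. By (G1), $1/|\tilde A^+c|\lesssim\sqrt{(n-m)/\tilde m}$.

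Rescaling $\tilde A^+c$ to an independent $\chi_{\tilde m}$ length produces a standard Gaussian vector in the row space. Hence

$$w(\tilde A^T\tilde W)\lesssim\ell_\psi\sqrt{(n-m)/s}.$$

The space $L^\perp$ is a uniform subspace of codimension $k$ in that row space. So (G3) gives $\operatorname{rad}(A^TW)\lesssim\ell_\psi\sqrt{n-m}/s$, which is the required bound on $|y|$.

*(iii) The bound on $|y^E|$.* Write $y^E=A_E^Tu$ with $u\in W$. If $n_E\le s$, then $m\le2s$ and $|A_E|_{op}\lesssim\sqrt s$, so (3.3) suffices.

Otherwise let $j=\lceil s\rceil\le n_E$. Let $V\subset E$ be spanned by eigenvectors for the $j$ smallest eigenvalues of $A_E^TA_E$, with ties resolved uniformly at random. Then $V$ is uniformly distributed.

Complete $A_E$ to a square Gaussian matrix of order $\max(m,n_E)$. By (G2), this matrix has norm $\lesssim s/\sqrt{n_E}$ on a subspace of dimension $j+(m-n_E)_+\le3s$. That subspace meets $E$ in dimension at least $j$. Hence $|A\Pi_V|_{op}\lesssim s/\sqrt{n_E}$, and (3.3) gives

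$$\sup_{u\in W}|\Pi_VA^Tu|\lesssim\ell_\psi/\sqrt{n_E}.$$

Now apply (G3) to $\{y^E\mid\psi'(y)\le1\}$, whose width is at most $2\ell_\psi$. $\square$

**Lemma 3.4.** *The symmetric matrix $Y=\Pi_F-\Pi_{DL}$ satisfies $|Y|_{op}\le1$ and $\mathbb E|Y|_{HS}^2\le17r$.*

*Proof.* The first claim holds for any difference of two orthogonal projections. For the second,

$$|Y|_{HS}^2=n_F-(n-m)+2\operatorname{tr}(\Pi_{DL}\Pi_E)\le s+2\operatorname{tr}(\Pi_{DL}\Pi_E).$$

Append Gaussian rows to $A$ to obtain $\hat A$ with $n_E+\lceil r\rceil+1$ rows. Since $r\ge s$, (2.4) shows that the number of added rows lies between $0$ and $4r$. On $\hat L=\ker\hat A$ we have $x^E=Rx^F$, where $R=-\hat A_E^+\hat A_F$. By (G1),

$$\mathbb E|R|_{HS}^2=n_En_F/\lceil r\rceil\le4m(n-m)/r.$$

For an orthonormal basis $(u_i)$ of $D\hat L$ we have $\sum|u_i^E|^2=\tau^2\sum|Ru_i^F|^2\le\tau^2|R|_{HS}^2$. At most $4r$ further vectors complete it to an orthonormal basis of $DL$. Thus $\mathbb E\operatorname{tr}(\Pi_{DL}\Pi_E)\le8r$. $\square$

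Define

$$[\xi]_1^2=|\xi^F|^2+\beta|\xi^E|^2,\qquad [\eta]_2^2=|\eta^E|^2+\alpha|\eta^F|^2,\qquad Z=\Pi_F-P.$$

From now on $\psi(x)=\|x\|+[x]_1/\rho$. Note that $\psi'\le\|\cdot\|'$.

**Lemma 3.5.** *For a suitable $\Lambda=C\delta^{-C}$, the following hold together with probability at least $1-\delta$.*

*(a) $[x]_1\le\rho\|x\|$ for all $x\in L$.*

*(b) $[y]_2\le\rho\,\psi'(y)$ for all $y\in L^\perp$.*

*(c) For all $\xi,\eta,x,y\in\mathbb R^n$ with $\xi^F=x^F$ and $\eta^E=y^E$,*

$$|\langle\eta,Z\xi\rangle|\le\tfrac18\big([\xi]_1+\theta\|x\|\big)\big([\eta]_2+\theta\psi'(y)\big).$$

*Proof.* The constants hidden in $\lesssim$ below do not depend on $\Lambda$. We have $\mathbb E[Jg]_1^2\le a+\beta m\le2\rho^2s$, so (2.5) gives $\ell_\psi\le3\sqrt{\kappa s}$. Moreover

$$[y]_2\le\frac{\Lambda^2\sqrt\kappa}{\theta}\Big(|y^E|+\sqrt{\tfrac s{n-m}}\,|y|\Big).$$

By Lemma 3.3, the best constant in (b) is $\lesssim\rho/\Lambda$.

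The statement of Lemma 3.3 involves $A$ only through the uniformly distributed subspace $L$. We may therefore apply it with $(L^\perp,n-m,I-J,F,\|\cdot\|')$ in place of $(L,m,J,E,\psi)$. This shows that the best constant in (a) is also $\lesssim\rho/\Lambda$.

For (c), consider the sets

$$T_F=\{x^F\mid |x^F|\le1,\ \theta\|x\|\le1\},\qquad T_E=\{y^E\mid |y^E|\le1,\ \theta\psi'(y)\le1\}.$$

By contraction, both have width at most $6\sqrt{\kappa s}/\theta=6\sqrt r/\Lambda$. If $E$ or $F$ is zero, the corresponding terms below are absent.

Since $n-m\le n_F+s$, every $t\in[0,\sqrt{n_F}]$ satisfies $t/\sqrt{n_F}\le2(t+\sqrt s)/\sqrt{n-m}$. Using $\sqrt s\le\sqrt r/\Lambda$ and Lemma 3.4, we obtain

$$\frac{w(T_F)}{\sqrt{n_F}}\le\frac C\Lambda\sqrt{\frac r{n-m}},\qquad \frac{|Y\Pi_F|_{HS}}{\sqrt{n_F}}\lesssim\sqrt{\frac r{n-m}}. \tag{3.4}$$

The same holds with $E,m$ in place of $F,n-m$.

The law of $Y$ is unchanged under conjugation by $U_E\oplus U_F$, where $U_E,U_F$ are independent uniform orthogonal maps of $E,F$. Condition on $Y$ and apply (G4) to $U_F$, with $T=T_F$ and $S$ the image of the Euclidean ball under $\Pi_FY$. Do the same for $E$. With (3.4) this gives

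$$\sup_{u\in T_F}|Yu|\lesssim\frac{\sqrt\alpha}\Lambda,\qquad \sup_{u\in T_E}|Yu|\lesssim\frac{\sqrt\beta}\Lambda. \tag{3.5}$$

Next apply (G4) to $U_E$, with $T=T_E$ and $S=\Pi_EYU_FT_F$. Here $\operatorname{rad}S\lesssim\sqrt{r/(n-m)}$ by (3.5). The mean of $w(S)$ over $U_F$ is at most $C|Y\Pi_E|_{HS}\,w(T_F)/\sqrt{n_F}$. By (3.4) and its analogue for $E$,

$$\sup_{u'\in T_E,\,u\in T_F}\langle u',Yu\rangle\lesssim\frac{r}{\Lambda\sqrt{m(n-m)}}=\frac\tau\Lambda. \tag{3.6}$$

Finally $Z=D^{-1}YD$, so

$$\langle\eta,Z\xi\rangle=\langle\eta^F,Y\xi^F\rangle+\langle Y\eta^E,\xi^E\rangle+\tau^{-1}\langle\eta^E,Y\xi^F\rangle+\tau\langle\eta^F,Y\xi^E\rangle.$$

Scale so that both factors on the right of (c) are at most $1$. Then $\xi^F\in T_F$, $\eta^E\in T_E$, $|\xi^E|\le\beta^{-1/2}$ and $|\eta^F|\le\alpha^{-1/2}$. By (3.5), (3.6) and $\tau=\sqrt{\alpha\beta}/\Lambda^2$, the best constant in (c) is $\lesssim1/\Lambda$. Choosing $\Lambda=C\delta^{-C}$ with $C$ large proves all three statements. $\square$

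## 4. Convergence

In this section $A$ is any matrix of rank $m$ satisfying (a), (b) and (c). No further probability is used. We measure residuals by the quotient norm $\bar\psi(c)=\min\{\psi(x)\mid Ax=c\}$. By duality,

$$\bar\psi(Ax)=\max\{\langle y,x\rangle\mid y\in L^\perp,\ \psi'(y)\le1\}. \tag{4.1}$$

**Lemma 4.1.** *Let $\bar x=\Phi(c,x_0)$, $\gamma=\varepsilon/80$ and $\nu=\phi(x_0)+M\bar\psi(c-Ax_0)$. Then $v(c)\le\nu$, and*

$$\phi(\bar x)^2\le v(c)^2+\gamma\nu^2,\qquad M\bar\psi(c-A\bar x)\le\gamma\nu.$$

*Proof.* Write $v=v(c)$, and take $x_*,y_*$ as in Section 2. Put $\omega_k=(\xi_k,\eta_k)$, $\omega_*=(x_*,y_*)$ and $y_0=0$. Let $H=H_1\oplus H_2$ be the matrix of the form $|\omega|_H^2=[\xi]_1^2+[\eta]_2^2$. Set

$$\Delta_k=\omega_k-\omega_{k-1},\qquad R_k=|\omega_k-\omega_*|_H,\qquad \Omega=\theta M\nu\sqrt N\ \ge\rho M\nu.$$

Choose $h$ with $Ah=c-Ax_0$ and $\psi(h)=\bar\psi(c-Ax_0)$. Then $v\le\phi(x_0+h)\le\nu$. Since $x_0+h-x_*\in L$, (a) gives

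$$[x_0-x_*]_1\le\rho\big(\|x_0\|+\psi(h)+\|x_*\|\big)\le2\rho\nu.$$

By (b) and (2.2), $[y_*]_2\le\rho M\nu$. Thus $R_0^2\le5\Omega^2$.

*The energy inequality.* Let $S(\xi,\eta)=(P^T\eta-\eta^F,\ \xi^F-P_c\xi)$. Its linear part $S_0(\xi,\eta)=(-Z^T\eta,Z\xi)$ is skew. With $t_k=(y_k^F,x_k^E)$, steps 1 to 3 say that for $k\ge1$

$$t_k+S(\omega_k)=-H\Delta_k+S_0(\Delta_k-\Delta_{k-1}),\qquad y_k\in\partial(\phi^2/2)(x_k). \tag{4.2}$$

Also $S(\omega_*)=-(y_*^F,x_*^E)$, while $\xi_k^F=x_k^F$ and $\eta_k^E=y_k^E$ for $k\ge0$. Skewness and (2.2) therefore give

$$G_k:=\langle t_k+S(\omega_k),\omega_k-\omega_*\rangle=\langle x_k-x_*,y_k-y_*\rangle\ge(\phi(x_k)-v)^2. \tag{4.3}$$

Summing by parts in (4.2), with $\Delta_0=0$, we find

$$\sum_{k=1}^NG_k=\tfrac12R_0^2-\tfrac12R_N^2-\tfrac12\sum_{k=1}^N|\Delta_k|_H^2+\langle S_0\Delta_N,\omega_N-\omega_*\rangle-\sum_{k=1}^{N-1}\langle S_0\Delta_k,\Delta_{k+1}\rangle. \tag{4.4}$$

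Let $\mu_i=\|x_i\|+\|y_i\|'\le2M\phi(x_i)$ for $i\in\{0,\dots,N,*\}$. For $\Delta=\omega_i-\omega_j$ and $\Delta'=\omega_k-\omega_l$, inequality (c) and the arithmetic-geometric mean inequality give

$$|\langle S_0\Delta,\Delta'\rangle|\le\tfrac18\big(|\Delta|_H^2+|\Delta'|_H^2\big)+\tfrac14\theta^2\big(\mu_i^2+\mu_j^2+\mu_k^2+\mu_l^2\big).$$

By (4.3), $\mu_k^2\le8M^2(\nu^2+G_k)$ for $k\ge1$. Also $\mu_0^2+\mu_*^2\le8M^2\nu^2$. Each $\Delta_k$ occurs at most twice in the $S_0$ terms of (4.4), so their total is at most

$$\tfrac14\sum|\Delta_k|_H^2+\tfrac18R_N^2+8\theta^2M^2\Big((N+1)\nu^2+\sum G_k\Big).$$

Since $8\theta^2M^2\le\frac12$, it follows that

$$\tfrac12\sum G_k+\tfrac14\sum|\Delta_k|_H^2+\tfrac38R_N^2\le19\Omega^2.$$

In particular,

$$\sum G_k\le38\Omega^2,\qquad |\Delta_N|_H\le9\Omega,\qquad [\eta_N]_2\le R_0+R_N\le12\Omega,\qquad \|x_k\|\le8\Omega. \tag{4.5}$$

*The residual.* Summing the second component of (4.2) gives

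$$\sum_{k=1}^N(x_k-P_c\xi_k)=-H_2\eta_N+Z(\xi_N-\xi_{N-1}).$$

Let $y\in L^\perp$ with $\psi'(y)\le1$. Then $\langle y,P_c\xi_k\rangle=\langle y,x_*\rangle$. By (b), (c) and (4.5),

$$N|\langle y,\bar x-x_*\rangle|\le12\rho\Omega+\tfrac18(9\Omega+16\theta\Omega)(\rho+\theta)\le19\rho\Omega.$$

Since $\rho\le\theta\sqrt N$, (4.1) yields $\bar\psi(c-A\bar x)\le19\theta^2M\nu$.

*The objective.* The subgradient inequality at $x_k$ gives

$$\phi(x_k)^2\le v^2+2G_k+2\langle y_*,x_k-x_*\rangle.$$

Average over $k$, and use (4.5), the residual bound and $\psi'(y_*)\le M\nu$. This gives $\phi(\bar x)^2\le v^2+114\theta^2M^2\nu^2$. Both claims follow, because $114\theta^2M^2\le\gamma$. $\square$

**Theorem 4.2.** *Let $\|\cdot\|$ be any norm on $\mathbb R^n$, let $\phi$ be convex and positively homogeneous and satisfy (2.1), and let $1\le m<n$ and $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, an $m\times n$ Gaussian matrix $A$ has the following property. For every $b\in\mathbb R^m$, Algorithm 3.2 returns $x$ with*

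$$Ax=b,\qquad \phi(x)\le(1+\varepsilon)\,v(b).$$

*The number of least distance problems and proximal steps is at most*

$$C\delta^{-C}M^4\varepsilon^{-2}\kappa^2\log(Mn).$$

*For (P$_0$) this is at most $C\delta^{-C}\varepsilon^{-2}\log^3n$.*

*Proof.* We work on the event of Lemma 3.5, which does not involve $b$. Write $v=v(b)$.

Let $\nu_i$ be the value of $\phi(x)+M\bar\psi(b-Ax)$ after $i$ cycles of step 1. By (3.1), $\nu_0\le M\sqrt n\,v$. By Lemma 4.1,

$$\nu_{i+1}\le v+(\sqrt\gamma+\gamma)\nu_i\le v+\nu_i/4.$$

Hence $\nu_{j_0-1}\le2v$. The last cycle of step 1 then gives $\phi(x)\le(1+2\gamma)v$ and $M\bar\psi(b-Ax)\le2\gamma v$.

By induction and Lemma 4.1, the $i$-th cycle of step 2 starts with $\nu\le2\gamma^iv$. It adds to $x$ a vector on which $\phi$ is at most $2\nu$. These additions increase $\phi(x)$ by at most $5\gamma v$ in total.

By (3.1), step 3 increases $\phi(x)$ by at most $2\sqrt n\,\gamma^{j_0+1}v\le2\gamma v$, and it makes $x$ feasible. The output therefore satisfies $\phi(x)\le(1+9\gamma)v\le(1+\varepsilon)v$.

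The algorithm uses $4j_0N+2$ least distance problems and $2j_0N$ proximal steps, where $N=\lceil\Lambda^6\kappa^2/\theta^4\rceil$. $\square$

## 5. Special cases and implementation

We first return to (P). Let $v_+(b)$ be its value, and let $\operatorname{dist}$ denote distance in $\|\cdot\|$.

**Corollary 5.1.** *Fix any norm and $1\le m<n$. With probability at least $1-\delta$ over a Gaussian $A$, for every $b$ for which (P) is feasible, Algorithm 3.2 applied to*

$$\phi(x)=\max\{\|x\|,\ (2/\varepsilon)\operatorname{dist}(x,\mathbb R^n_+)\}$$

*returns $x$ with*

$$Ax=b,\qquad \|x\|\le(1+\varepsilon)v_+(b),\qquad \operatorname{dist}(x,\mathbb R^n_+)\le\varepsilon\,v_+(b).$$

*It uses at most $C\delta^{-C}\varepsilon^{-6}\log^2n\,\log(n/\varepsilon)$ least distance problems and proximal steps for $\phi^2/2$.*

*Proof.* The function $\phi$ satisfies (2.1) with $M=2/\varepsilon$ and agrees with the norm on $\mathbb R^n_+$. So $v(b)\le v_+(b)$, and Theorem 4.2 applies. $\square$

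The minimizer $J$ is unique, so it commutes with every orthogonal map that preserves the norm. John's ellipsoid is invariant under the same maps. This often determines the form of the subproblems.

- If the norm is invariant under sign changes, all weights can be taken diagonal. Those in Algorithm 3.1 then take at most two values.
- If it is also invariant under permutations, then $J=(m/n)I$. Taking $E$ or $F$ to be zero makes every subproblem an ordinary Euclidean projection. This includes $\ell^p$ for all $1\le p\le\infty$.

Theorem 4.2 also covers independent centered Gaussian rows with any known nonsingular covariance $\Sigma$. Apply it to the norm $\|\Sigma^{-1/2}\cdot\|$. The count does not depend on $\Sigma$, but the proximal steps are then taken in the metric of $\Sigma$.

For general norms, weights cannot be dispensed with. The conditioning argument below follows the one used for Wishart matrices in [4].

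**Proposition 5.2.** *There is $c_0>0$ such that the following holds for all large $n=2m$. Let $A$ be Gaussian, $b=e_1$, and $\|x\|^2=|x'|^2+n^4|x''|^2$, where $x',x''$ are the two halves of $x$. Consider a method, possibly randomized, that learns about $A$ only through at most $c_0n$ Euclidean projections onto $\{x\mid Ax=b\}$. With probability at least $1/2$, it fails to return a solution whose norm is at most twice the minimum.*

*Proof.* Let $a_1$ be the first row of $A$, and let $V$ be the kernel of the other rows. Then $V$ is uniform of dimension $m+1$ and independent of $a_1$. It contains a unit vector $u$ with $u''=0$. With probability at least $0.98$, the minimal norm is at most $1/|\langle a_1,u\rangle|\le100$ and $|a_1|\le10\sqrt n$. On this event a successful output satisfies

$$0\ne x\in V,\qquad |x''|\le2000\,n^{-3/2}|x|. \tag{5.1}$$

By sampling $a_1$, we can simulate the method and test (5.1) with at most $c_0n+2$ evaluations of $\Pi_V$. If the proposition fails, the test accepts with probability at least $0.48$.

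If instead $V$ is uniform of dimension $m$, write it as the range of an $n\times m$ Gaussian matrix. By (G1), $\sup_{x\in V\setminus\{0\}}|x|/|x''|\lesssim n$. The test then accepts with probability tending to $0$.

We compare the two transcripts. The span of earlier queries and answers is invariant under $\Pi_V$, and the action of $\Pi_V$ on it is known. So each query $z$ may be taken to be a unit vector orthogonal to that span. After $i$ queries, the part of $V$ in the orthogonal complement is conditionally uniform, of dimension $\dim V-i$, in a space of dimension $n-2i$.

The answer is $tz+\sqrt{t(1-t)}\,\hat z$, where $\hat z$ is a uniform unit vector orthogonal to $z$ in that space, independent of $t$. With $h=(m-i)/2$, the law of $t$ is $\mathrm{Beta}(h,h)$ if $\dim V=m$, and $\mathrm{Beta}(h+\frac12,h-\frac12)$ if $\dim V=m+1$. The relative entropy of the first law with respect to the second is

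$$\log\frac{\Gamma(h+\frac12)\Gamma(h-\frac12)}{\Gamma(h)^2}\le\frac Ch.$$

By the chain rule and Pinsker's inequality, the transcripts differ in total variation by at most $C\sqrt{c_0+2/n}$. For small $c_0$ and large $n$ this is a contradiction. $\square$

## 6. Conclusion

Least distance methods rest on the idea that a general norm can be minimized by solving a modest number of quadratic problems. For Gaussian systems, at fixed accuracy and failure probability, $O(\log^3n)$ such problems suffice, whatever the norm, the number of equations and the right-hand side. The quadratic objective must be adapted to the norm, but apart from the first and last steps, one subspace and one weight are enough.

The constants are large, and we have not tested the algorithm numerically. The result is not a high accuracy bound, and for (P) it gives nonnegativity only up to a tolerance. We do not know the best powers of $\log n$ and $1/\varepsilon$.
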